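# On the Limits of FedProx-Type Averaging: Local Dissimilarity Invariance Takes $M^{2I-o(1)}$ Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

In each round, the server of FedProx uses only the average update of $I$ devices sampled from a population of $M$. Yuan and Li (2022) proved that FedProx converges without the stringent dissimilarity condition assumed in earlier work, but heterogeneity still enters their bounds through a Lipschitz constant. Since the population is finite, a server that collects enough averages can remove this dependence completely. We determine how many it needs. For every fixed $I$, and more generally for $I=o(\sqrt{\log M})$, the answer is $\binom MI^{2-o(1)}$ rounds. Until then, on scalar quadratics with dissimilarity $H$, the error $H^2/(TI)$ of FedProx after $T$ rounds is minimax optimal, including its leading constant. For arbitrary $I$ we prove a lower bound of order $\binom MI^{1/3}/\sqrt I$. The threshold was previously known for $I=1$, where it is $M^2$ up to logarithms, and the hard instance for that case yields only $M^2/I$ in general. Our main tool is an arithmetic construction in which whole devices imitate the transfer of a tiny fraction of one device.

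**Key words.** Federated learning, FedProx, Partial participation, Anonymous aggregation, Minimax lower bounds, Finite-sum optimization

## 1 Introduction

Federated learning (FL) trains one model on data held by many devices, of which only a few take part in any round. The standard formulation is

$$\min_{w\in\mathbb R^d}\ \bar R(w):=\frac1M\sum_{m=1}^M R^{(m)}(w),\tag{1.1}$$

where $R^{(m)}$ is the risk on device $m$. Because the local risks differ, sampling devices introduces noise even when every local computation is exact. This paper asks how long that noise must limit a method that communicates as FedProx does.

### 1.1 Review of FedProx and Dissimilarity Invariance

In round $t$, FedProx (Li et al., 2020) draws a uniformly random *cohort* $I_t\subseteq[M]$ of size $I$ and sets

$$w_t=\frac1I\sum_{\xi\in I_t}\operatorname{prox}_{\eta_tR^{(\xi)}}(w_{t-1}).$$

Following Yuan and Li (2022), we say that the local risks have $(B,H)$-local gradient dissimilarity (LGD) if

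$$\frac1M\sum_m\|\nabla R^{(m)}(w)\|^2\le B^2\|\nabla\bar R(w)\|^2+H^2\quad\text{for all }w.$$

The original analysis required $H=0$. Yuan and Li removed this requirement. For $G$-Lipschitz, $L$-smooth losses with initial gap $\Delta$, they bound the expected squared gradient norm by a multiple of

$$(L\Delta+G^2)\max\{T^{-2/3},(TI)^{-1/2}\}.$$

They call the bound local dissimilarity invariant, while noting in their Remark 3 that Lipschitz continuity itself limits dissimilarity.

**Open issues and motivation.** We use *invariant* in the strict sense that the guarantee involves neither $G$ nor $H$. SCAFFOLD (Karimireddy et al., 2020) has such a guarantee, but keeps a control variate for each device. FedProx needs neither device state nor device identities, so it is compatible with secure and anonymous aggregation (Bonawitz et al., 2017; Talwar et al., 2023). Two questions follow.

- **Invariance.** How many rounds does strict invariance take if the server sees only cohort averages?
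- **Cohort size.** A larger cohort reduces the variance by a factor of $I$. Does it also bring invariance sooner?

### 1.2 Our Contributions

Throughout, $1\le I<M$ and $K:=\binom MI$.

**Main results for the rate of FedProx.** On scalar quadratics with $(1,H)$-LGD, the minimax error is $(1-o(1))H^2/(TI)$ as $T\to\infty$, provided that $T$ is at most

$$T_0:=\Big(M\cdot2^{-C(I\log_2M)^{2/3}}\Big)^{2I},\tag{1.2}$$

where $C$ is a sufficiently large absolute constant (Theorem 1). FedProx attains this error. After order $K^2\log M$ rounds, the minimax error decays exponentially (Theorem 2). These thresholds have the same exponent when $I=o(\sqrt{\log M})$, because then $T_0=K^{2-o(1)}$.

**Main results for invariance.** In the same range of $I$, an invariant guarantee of small fixed accuracy for smooth non-convex problems takes $K^{2-o(1)}$ rounds (Theorem 3). For all $I$ it takes at least $K^{1/3}/(6\sqrt I)$ rounds (Theorem 4).

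**Comparison with prior results.** The closest work concerns convex finite sums in which one random function is revealed per step, without its index. This is the case $I=1$. Arjevani (2017) proved that high accuracy takes $\Omega(M^2)$ steps. Arjevani et al. (2020) matched this up to logarithms by rounding empirical frequencies to multiples of $1/M$. Applied to cohorts, these arguments leave a gap between $M^2/I$ and $K^2$. Our upper bounds are direct applications of their rounding idea. The lower bounds are our contribution.

| Server observes | Source | Rounds for invariance |
|---|---|---|
| Identities and individual gradients | Coupon collecting | $O((M/I)\log M)$ |
| One anonymous device | Arjevani (2017); Arjevani et al. (2020) | $\tilde\Theta(M^2)$ |
| Cohort averages, $I=o(\sqrt{\log M})$ | Theorem 3 | $\binom MI^{2-o(1)}$ |
| Cohort averages, any $I$ | Theorem 4 | $\Omega\big(\binom MI^{1/3}/\sqrt I\big)$ |

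Thus cohorts of sizes $1,2,3,\dots$ need about $M^2,M^4,M^6,\dots$ rounds. The $K$ cohort averages are determined by only $M$ numbers, yet in the worst case the server can do little better than to treat them as unrelated.

**Paper organization.** Section 2 studies the minimax rate and Section 3 studies invariance. Sections 4 and 5 contain related work and conclusions. Full proofs are in the appendices.

## 2 Optimality of FedProx among Averaging Methods

**Notations.** The letter $c$ denotes positive absolute constants. Constants hidden by $O(\cdot)$ are also absolute.

**Definition 1 (Anonymous averaging algorithm).** In each round a uniformly random cohort of size $I$ is drawn, independently of the past, and is hidden from the server. The server sends it any finite number of adaptive requests. A request is a finite program, common to the cohort, which starts from broadcast vectors and may

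- form linear combinations with broadcast coefficients;
- apply $\nabla R^{(\xi)}$;
- apply $\operatorname{prox}_{\eta R^{(\xi)}}$ for a broadcast $\eta$, where this map is defined.

The server receives the cohort average of the outputs. It may also request the average loss at a broadcast point. Devices keep no state between rounds. The server may be randomized, has unlimited memory and precision, and outputs $\hat w$ after $T$ rounds.

This class contains FedProx, FedAvg with local gradient steps (McMahan et al., 2017), and their combinations with any server optimizer (e.g., Reddi et al., 2021). Our hard instances have the form

$$R^{(m)}(w)=\frac L2w^2-x_mw,\qquad w\in\mathbb R.\tag{2.1}$$

They have $(1,H)$-LGD exactly when the variance of $x_1,\dots,x_M$ is at most $H^2$. Define

$$\mathcal E(T):=\inf\,\sup\ \mathbb E\,|\nabla\bar R(\hat w)|^2,$$

with the infimum over $T$-round anonymous averaging algorithms and the supremum over instances (2.1) with $(1,H)$-LGD.

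### 2.1 Results below the Threshold

**Theorem 1.** *For $1\le T\le T_0$,*

$$\frac{cH^2}{TI}\le\mathcal E(T)\le\frac{H^2}{TI}.$$

*Moreover, $\mathcal E(T)=(1-o(1))H^2/(TI)$ as $T\to\infty$, uniformly over all $M,I$ with $T\le T_0$. FedProx with $1/\eta_t=L(t-1)$ achieves the upper bound.*

*Proof.* Consider two clusters of devices, near $0$ and near $1$. Moving one device between them is detected after about $M^2/I$ rounds. To remain undetected for longer, we would like to move only a fraction $\delta$ of a device.

For a prime $p$, the congruence $\zeta^p-1\equiv(\zeta-1)^p\pmod p$ lets whole devices placed on $\frac1p\mathbb Z$ imitate a transfer of $a/p$ devices. The error is a high-order finite difference. Combining several primes makes $\delta$ extremely small. We then make the population smooth along each of these lattices, so that adding the other cohort members almost cancels the error. The complete argument is in Appendix B.1. ∎

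**Remark 1.** Two simpler constructions cannot give this result. Distinct translates of one population are distinguished in $O(K)$ rounds, by waiting for an extreme cohort sum. Populations on $\{0,\dots,N\}$ with different means are distinguished in $O(M^2N^2)$ rounds by averaging. For fixed $I$, our populations take only $M^{o(1)}$ distinct values, which before normalization are rationals with $O(I\log M)$ bits.

**Remark 2.** The lower bound extends to the setting of Yuan and Li, with Lipschitz losses and proximal requests at one fixed $\eta\le1/L$. Let $\psi'(u)$ be $Lu$ clipped to $[-G/2,G/2]$. For $|x_m|\le G/16$, put

$$R^{(m)}(w)=\psi(w-\eta x_m)-x_mw.$$

These losses are convex, bounded below, $G$-Lipschitz and $L$-smooth. Also $\operatorname{prox}_{\eta R^{(m)}}(w)=\operatorname{prox}_{\eta\psi}(w)+\eta x_m$, so proximal requests at broadcast points reveal only the cohort sum.

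On $|Lw|\le G/4$ we have $\nabla\bar R(w)=Lw-(1+\eta L)\bar x$, where $\bar x$ is the population mean. Projecting onto this interval cannot increase $|\nabla\bar R|$. Lemma 5 in Appendix B.1 therefore gives error at least $cG^2/(TI)$ for $T\le T_0$. Each device may hold a single data point, so local minibatching changes nothing.

### 2.2 Results above the Threshold

**Theorem 2.** *For every $T\ge1$, $\ \mathcal E(T)\le2MH^2\exp\big(-T/(2K^2)\big)$.*

*Proof.* We apply the rounding idea of Arjevani et al. (2020) with cohorts in place of devices. See Appendix B.2. ∎

## 3 Round Complexity of Dissimilarity Invariance

Let $T_{\rm inv}(\epsilon)$ be the least $T$ for which some anonymous averaging algorithm guarantees

$$\mathbb E\|\nabla\bar R(\hat w)\|^2\le\epsilon L\Delta$$

on every problem (1.1) with $L$-smooth local risks and $\bar R(0)-\inf\bar R\le\Delta$. The algorithm knows $L$ and $\Delta$. No convexity, Lipschitz or dissimilarity condition is imposed. In this section $0<\epsilon\le\epsilon_0$, where $\epsilon_0$ is a small absolute constant.

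### 3.1 Results for Small Cohorts

**Theorem 3.** *We have*

$$T_0\le T_{\rm inv}(\epsilon)\le O\big(K^2\epsilon^{-1}\log(1/\epsilon)\big).$$

*In particular, for fixed $\epsilon$, $M\to\infty$ and $I=o(\sqrt{\log M})$,*

$$T_{\rm inv}(\epsilon)=\binom MI^{2-o(1)}.$$

*Proof.* The lower bound rescales the instances of Theorem 1. The upper bound runs gradient descent on rounded gradient estimates. See Appendix C.1. ∎

**Remark 3.** The form of the requests matters. Suppose the devices in (2.1) could also report the powers $2,\dots,I$ of their gradients. Newton's identities would then reveal the multiset of gradients in the cohort, and $O(M^2)$ rounds would determine $\bar x$ with high constant probability. The additional cost in Theorem 3 comes from aggregating only ordinary model updates.

### 3.2 Results for Arbitrary Cohorts

**Theorem 4.** *For all $1\le I<M$, $\ T_{\rm inv}(\epsilon)\ge K^{1/3}/(6\sqrt I)$.*

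*Proof.* The cohort sum of a random integer population has an almost shift-invariant law. See Appendix C.2. ∎

**Remark 4.** Theorems 3 and 4 give $\log T_{\rm inv}(\epsilon)=\Theta(I\log(M/I))$ for fixed $\epsilon$, large $M$ and all $I\le M/2$. We have determined the leading constant only for $I=o(\sqrt{\log M})$.

## 4 Additional Related Work

**Heterogeneity and aggregation.** Wang (2026) bounds the bias of the fixed point of averaged proximal maps. The instances (2.1) have no such bias, so our lower bounds isolate the effect of sampling. So et al. (2021) show that secure aggregates over several rounds can reveal individual models when the server knows who participated. Here participation is hidden.

**Subset sums.** Selfridge and Straus (1958) used power sums to study when a multiset is determined by all its $I$-wise sums. Our question concerns samples of those sums. The second-moment argument for Theorem 4 is in the spirit of the subset-sum hashing of Impagliazzo and Naor (1996).

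**Noise shaping.** Rounding a signal so that the error is a high-order difference, which smoothing then suppresses, is the principle of sigma-delta quantization (Daubechies and DeVore, 2003). We borrow this principle. The prime congruence supplies a finitely supported rounding that preserves both mass and first moment.

## 5 Conclusion

For fixed cohort size $I$, anonymous averaging needs $M^{2I-o(1)}$ rounds to become invariant to local dissimilarity, and this exponent is optimal. Before that point FedProx is asymptotically minimax on scalar quadratics. The exact exponent for large cohorts remains open. Our results concern the dependence on dissimilarity, and do not settle the optimal powers of $T$ in the non-convex bounds of Yuan and Li.

## Appendix A: Preliminaries

**Reduction to cohort sums.** On (2.1), the gradient $Lw-x_m$, the proximal point $(w+\eta x_m)/(1+\eta L)$ and the loss at a broadcast point are affine in $x_m$. By induction, every device output is an affine function of $x_m$ with coefficients known to the server. A round therefore reveals at most the cohort sum $\sum_{\xi\in I_t}x_\xi$. Since $\nabla\bar R(\hat w)=L\hat w-\bar x$, it suffices to prove lower bounds for estimating $\bar x$ from $T$ independent cohort sums.

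**Standard inequalities.** For discrete laws let $h(P,P')=\|\sqrt P-\sqrt{P'}\|_2$. Then

$$h^2(P,P')\le\sum_{y:\,P[y]\ne P'[y]}\frac{(P[y]-P'[y])^2}{P[y]},\qquad \mathrm{TV}(P^{\otimes T},P'^{\otimes T})\le\sqrt T\,h(P,P').\tag{A.1}$$

We also use the following published results.

- **Van Trees** (Gill and Levit, 1995). Suppose a smooth family of positive laws on a finite set has Fisher information at most $\mathcal I$ for $\theta\in[-a,a]$. Then every estimator has mean squared error at least $(\mathcal I+\pi^2/a^2)^{-1}$ at some such $\theta$.
- **Dvoretzky–Kiefer–Wolfowitz** (Massart, 1990). The empirical distribution function of $T$ independent samples satisfies $\Pr(\sup|\hat F-F|\ge\lambda)\le2e^{-2T\lambda^2}$.
- **Hanson** (1972). $\operatorname{lcm}(1,\dots,I)\le3^I$.

**Measures as polynomials.** We write a finitely supported signed measure on $\mathbb R$ as $f(z)=\sum_yf[y]z^y$. Products are convolutions, and $f(z^k)$ is the dilation of $f$ by $k$. For measures, $\|f\|=\sum_y|f[y]|$. This norm is submultiplicative and invariant under dilation. A *population* is a measure $\sum_{m=1}^Mz^{x_m}$.

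An *urn* is a measure $Y$ of mass $M$ in which every coefficient either is a non-negative integer or exceeds $I$. Its mean is $\frac1M\sum_yyY[y]$. We draw $I$ values from it as follows. If $k_y$ of the first $j$ draws equal $y$, the next draw equals $y$ with probability

$$\frac{Y[y]-k_y}{M-j}.$$

Let $P_Y$ be the law of the sum of the draws. For a population, this is the law of the cohort sum.

**Lemma 1.** *For every urn $Y$,*

$$P_Y=\frac1{K\,I!}\sum_{\tau\in S_I}\operatorname{sgn}(\tau)\prod_{\gamma\text{ cycle of }\tau}Y(z^{|\gamma|}).$$

*Proof.* A vector of counts $(k_y)$ with sum $I$ has probability $K^{-1}\prod_y\binom{Y[y]}{k_y}$. Hence $KP_Y$ is the coefficient of $t^I$ in

$$\prod_y(1+tz^y)^{Y[y]}=\exp\Big(\sum_{k\ge1}(-1)^{k-1}Y(z^k)\frac{t^k}k\Big).$$

Expand the exponential, and use that $I!/\prod_k(k^{j_k}j_k!)$ permutations have exactly $j_k$ cycles of length $k$ for each $k$. ∎

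The next lemma is the arithmetic step. The measure $\delta(z-1)$ moves $\delta$ devices from $0$ to $1$.

**Lemma 2.** *Let $r\ge2$ be an integer, let $p_1,\dots,p_n\ge r$ be distinct primes, and put $Q=\prod_ip_i$. For every $\delta\in\frac1Q\mathbb Z$ there are real polynomials $u_i$, with $\deg u_i\le p_i-r$ and $\|u_i\|\le p_i$, such that*

$$\delta(z-1)-\sum_{i=1}^n(z^{1/p_i}-1)^r\,u_i(z^{1/p_i})$$

*has integer coefficients.*

*Proof.* The integers $Q/p_i$ have greatest common divisor one, so $\delta=\sum_ia_i/p_i$ for some integers $a_i$. Fix $i$, drop the index, and put $\zeta=z^{1/p}$. Obtain $u$ from $\frac ap(\zeta-1)^{p-r}$ by replacing each coefficient with its fractional part. The bounds on $u$ follow. Moreover,

$$\frac ap(\zeta^p-1)-(\zeta-1)^ru=\frac ap\big[\zeta^p-1-(\zeta-1)^p\big]+(\zeta-1)^r\Big[\frac ap(\zeta-1)^{p-r}-u\Big].$$

The first bracket has coefficients divisible by $p$, and the second has integer coefficients. Summing over $i$ proves the lemma. ∎

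## Appendix B: Proofs for Section 2

### B.1 Proof of Theorem 1

**Parameters.** Let $n=\lceil(I\log_2M)^{1/3}\rceil$ and $C_1=C/4$. Since $n^2\le4(I\log_2M)^{2/3}$, the assumption $1\le T\le T_0$ gives

$$T\le(M2^{-C_1n^2})^{2I},\qquad M\ge2^{C_1n^2},\qquad M^I\le2^{n^3},\qquad I\le n/C_1.\tag{B.1}$$

No implied constant below depends on $C_1$. Choosing $C_1$ large thus makes $n$ large, and makes $M$ exceed each quantity of size $2^{O(n^2)}$ that we use. Put

$$r=n^2,\qquad \ell=\operatorname{lcm}(1,\dots,I),\qquad q=2^{n+1}I\ell,\qquad s=rq,\qquad W=n^2s=2^{O(n)}.$$

By Bertrand's postulate, choose primes $p_i\in(2^{n^2+i-1},2^{n^2+i}]$ for $i\in[n]$. Their product satisfies $Q\ge2^{n^3}\ge M^I$. Define

$$\mathcal B(J)=\Big\{\sum_{i=1}^n\frac{j_i}{\ell p_i}:\ j_i\in\mathbb Z,\ |j_i|\le J\Big\},\qquad\mathcal B=\mathcal B(W).$$

For $J\le2W$, this set lies in $[-\frac1{2n},\frac1{2n}]$ and its elements have unique representations. Indeed, $\sum_i(j_i-j_i')/p_i=0$ forces $p_i\mid j_i-j_i'$, whereas $p_i>4W$.

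**Smooth clusters.** Define probability measures

$$\phi_J(\zeta)=\frac{\sum_{|j|\le J}\zeta^j}{2J+1}\Big(\frac{1+\zeta+\dots+\zeta^{q-1}}q\Big)^r,$$

$$V=\prod_{i=1}^n\phi_{W+s}\big(z^{1/(\ell p_i)}\big),\qquad V'=\prod_{i=1}^n\phi_{W-s}\big(z^{1/(\ell p_i)}\big).$$

The measure $\phi_J$ is supported in $[-J,J+s]$. Its coefficients are at most $1/(2J+1)$, with equality at the integers in $[-J+s,J]$. Put $v=(2W+2s+1)^{-n}$. It follows that

- $V$ is supported in $\mathcal B(W+2s)$ and equals $v$ on $\mathcal B$;
- $V'$ is supported in $\mathcal B$ and its coefficients are at most $\big(\frac{n^2+1}{n^2-1}\big)^nv=(1+O(1/n))v$.

Both measures suppress high-order differences, even after dilation. For $F\in\{V,V'\}$, $i\in[n]$ and $k,l\in[I]$,

$$\big\|(z^{k/p_i}-1)^rF(z^l)\big\|\le(2I\ell/q)^r=2^{-n^3}\le M^{-I}.\tag{B.2}$$

To see this, put $\zeta=z^{l/(\ell p_i)}$. Then $z^{k/p_i}=\zeta^b$ for the integer $b=k\ell/l\le I\ell$. The measure $F(z^l)$ has $r$ factors $(1+\dots+\zeta^{q-1})/q$, and multiplying one of them by $\zeta^b-1$ gives norm at most $2b/q$. All remaining factors have norm one.

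**A family of urns.** Let

$$D=\mathcal B+\{j/p_i:\ i\in[n],\ j=0,\dots,p_i\},\qquad\Omega=D+\mathcal B(W+2s).$$

Then $\mathcal B\cup(\mathcal B+1)\subseteq D\subseteq\Omega\subseteq[-\frac1n,1+\frac1n]$. Define the probability measure

$$\beta=\Big(1-\frac1n\Big)\frac{1+z}2+\frac1{n|D|}\sum_{y\in D}z^y.$$

Round each coefficient of $M\beta V$ up or down, preserving the total mass, to obtain a population $X$ supported in $\Omega$. Let $\mu$ be its mean. For $|\theta|\le1/8$ set

$$Y_\theta=X+\theta M(z-1)V'.$$

This measure has mass $M$ and mean $\mu+\theta$. Put

$$A=\max\Big\{I+1,\ \ |\Omega|,\ \ \frac{2n|D|}v,\ \ |\mathcal B|\Big(2+2^r\sum_ip_i\Big)\Big\}=2^{O(n^2)}.$$

By (B.1) we may assume $M\ge3A^2$. Decompose

$$Y_\theta=Z+E,\qquad Z=M\beta V+\theta M(z-1)V',\qquad E=X-M\beta V.$$

The coefficients of $E$ have absolute value at most one, and $\|E\|\le A$. Since $V'\le2V$ coefficientwise, the measure $(1-\frac1n)\frac{1+z}2V+\theta(z-1)V'$ is non-negative. Hence $Z\ge0$ and $\|Z\|=M$, and the uniform part of $\beta$ gives

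$$Y_\theta[y]\ge\frac{Mv}{n|D|}-1\ge\frac{2M}A-1\qquad\text{for }y\in D+\mathcal B.\tag{B.3}$$

Outside $D$, the measure $Y_\theta$ agrees with $X$. Thus $Y_\theta$ is an urn.

**Lemma 3.** *For $|\theta|\le1/8$, the $I$ draws from $Y_\theta$ have Fisher information at most $I\,(4+O(|\theta|+1/n))$ about $\theta$.*

*Proof.* By (B.3), the set of possible sequences does not depend on $\theta$. Only the coefficients on the disjoint sets $\mathcal B$ and $\mathcal B+1$ vary. Since $Mv\ge n(I+1)$, on these sets

$$Y_\theta[y]-I\ge Mv\big(\tfrac12-|\theta|-O(1/n)\big).$$

Given the first $j$ draws, the information in the next draw is therefore

$$\sum_{y\in\mathcal B\cup(\mathcal B+1)}\frac{(\partial_\theta Y_\theta[y])^2}{(M-j)(Y_\theta[y]-k_y)}\le\frac{2M^2\sum_yV'[y]^2}{(M-I)\,Mv\,\big(\frac12-|\theta|-O(1/n)\big)}.$$

As $\sum_yV'[y]^2\le\max_yV'[y]\le(1+O(1/n))v$, this is at most $4+O(|\theta|+1/n)$. The chain rule for Fisher information completes the proof. ∎

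The key lemma replaces each urn by an actual population.

**Lemma 4.** *For every $|\theta|\le1/8$ there is a population $X_\theta$ supported in $\Omega$, with mean within $M^{-I}$ of $\mu+\theta$, such that*

$$h(P_{X_\theta},P_{Y_\theta})\le\big(3IA^{3/2}/M\big)^I.$$

*Proof.* **Step 1: construction.** For each $y\in\mathcal B$, choose $\delta_y\in\frac1Q\mathbb Z$ within $1/Q$ of $\theta MV'[y]$. Let $u_{y,i}$ be the polynomials given by Lemma 2 for $\delta_y$. Define $X_\theta=Y_\theta+\kappa$, where

$$\kappa=\sum_{y\in\mathcal B}z^y\Big[\big(\delta_y-\theta MV'[y]\big)(z-1)-\sum_i(z^{1/p_i}-1)^ru_{y,i}(z^{1/p_i})\Big].$$

By Lemma 2, $X_\theta-X$ has integer coefficients. The measure $\kappa$ is supported in $D$, has mass zero, and satisfies $\|\kappa\|\le A$. From (B.3) and $M\ge3A^2$,

$$X_\theta[y]-I\ge M/A\qquad\text{for }y\in D+\mathcal B.\tag{B.4}$$

Outside $D$ we have $X_\theta=X$. So $X_\theta$ is a population.

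Since $r\ge2$, the terms containing $(z^{1/p_i}-1)^r$ have zero first moment. The means of $X_\theta$ and $Y_\theta$ thus differ by at most $|\mathcal B|/(QM)\le M^{-I}$.

**Step 2: the two laws are close in norm.** By (B.2) and $Q\ge M^I$, for $F\in\{V,V'\}$ and $k,l\in[I]$,

$$\|\kappa(z^k)F(z^l)\|\le|\mathcal B|\Big(2+\sum_ip_i\Big)M^{-I}\le AM^{-I}.$$

Consequently,

$$\|\kappa(z^k)Z(z^l)\|\le2AM^{1-I}.\tag{B.5}$$

Apply Lemma 1 to $X_\theta=Z+E+\kappa$ and to $Y_\theta=Z+E$, expand, and subtract. Each permutation leaves at most $3^I$ products. Each product has at most $I$ factors, at least one of which is a dilation of $\kappa$. There are two cases.

- If the product also contains a dilation of $Z$, apply (B.5) to these two factors and bound each other factor by $M$. The product has norm at most $2AM^{1-I}M^{I-2}\le1$.
- Otherwise every factor has norm at most $A$, and the product has norm at most $A^I$.

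Using $K\ge(M/I)^I$, we obtain

$$\|P_{X_\theta}-P_{Y_\theta}\|\le(3A)^I/K\le(3AI/M)^I.\tag{B.6}$$

**Step 3: the laws differ only at likely sums.** A sequence of draws that avoids $D$ has the same probability under both urns. So the laws can differ only at points $y=y_1+\dots+y_I$ with $y_1\in D$ and $y_2,\dots,y_I\in\Omega$. Such a point is a sum of $I$ elements of $D$ and one element of $\mathcal B\big((I-1)(W+2s)\big)$.

Since $2(I-1)\le n^2$, we have $(I-1)(W+2s)\le IW$. Therefore $y$ is also a sum of $I$ elements of $D+\mathcal B$. By (B.4), these elements are drawn in order from $X_\theta$ with probability at least $A^{-I}$. Hence $P_{X_\theta}[y]\ge A^{-I}$. Now (A.1) and (B.6) give

$$h^2(P_{X_\theta},P_{Y_\theta})\le A^I(3AI/M)^{2I}.\qquad∎$$

**Lemma 5.** *Let $1\le T\le T_0$, $\frac18\le\omega\le\min\{n,\frac18\sqrt{TI}\}$ and $a=\omega/\sqrt{TI}$. For every estimator of the mean from $T$ cohort sums, there is a population with values in an interval of length $1+2/n$ and mean in $[-2a,2a]$ on which the mean squared error is at least*

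$$\frac1{TI}\Big(\frac1{4+O(a)+\pi^2/\omega^2}-O(1/n)\Big).$$

*In particular, for $\omega=1/8$ the error is at least $c/(TI)$.*

*Proof.* Translate all $X_\theta$ and $Y_\theta$ by $-\mu$. For large $C_1$, Lemma 4, (A.1) and (B.1) give

$$\mathrm{TV}\big(P_{X_\theta}^{\otimes T},P_{Y_\theta}^{\otimes T}\big)\le2^{-n^2},\qquad M^{-I}\le\frac{2^{-n^2}}{\sqrt{TI}}\le a.$$

For $|\theta|\le a$, the population $X_\theta$ thus has the required range and mean.

Let $\hat\theta$ be the estimator and let $\tilde\theta$ be its projection onto $[-a,a]$. By Lemma 3 and the van Trees inequality, some $\theta\in[-a,a]$ satisfies

$$\mathbb E_{Y_\theta}(\tilde\theta-\theta)^2\ge\frac{\rho}{TI},\qquad \rho=\frac1{4+O(a+1/n)+\pi^2/\omega^2}.$$

Here $c\le\rho\le1/4$. Since $(\tilde\theta-\theta)^2\le4a^2$, replacing $Y_\theta$ by $X_\theta$ lowers this expectation by at most $4a^22^{-n^2}$.

If $\bar x$ is the mean of $X_\theta$, then $|\tilde\theta-\theta|\le|\hat\theta-\bar x|+M^{-I}$. Minkowski's inequality yields

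$$\sqrt{TI\ \mathbb E_{X_\theta}(\hat\theta-\bar x)^2}\ \ge\ \sqrt{\rho-4\omega^22^{-n^2}}-2^{-n^2}.$$

Squaring and using $\omega\le n$ proves the claim. ∎

*Proof of Theorem 1.* With $1/\eta_t=L(t-1)$, where the first round is exact local minimization, FedProx on (2.1) satisfies

$$Lw_t=\frac{t-1}t\,Lw_{t-1}+\frac1{tI}\sum_{\xi\in I_t}x_\xi.$$

So $Lw_T$ is the mean of $T$ independent cohort averages. Each is unbiased for $\bar x$ and has variance at most $H^2/I$. This proves the upper bound.

The populations of Lemma 5 have variance at most $(\frac12+\frac1n)^2$. Multiply their values by $H/(\frac12+\frac1n)$. The choice $\omega=1/8$ gives $\mathcal E(T)\ge cH^2/(TI)$.

For the leading constant, take $\omega=\min\{n,(TI)^{1/4}/8\}$. As $T\to\infty$, (B.1) forces $n\to\infty$. Hence $\omega\to\infty$ and $a\to0$, and the lower bound becomes $(1-o(1))H^2/(TI)$. ∎

### B.2 Proof of Theorem 2

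**Lemma 6.** *For differentiable local risks and any $w\in\mathbb R^d$, $T$ rounds yield an estimate that equals $\nabla\bar R(w)$ with probability at least $1-2e^{-T/(2K^2)}$. The estimate always lies in the convex hull of the local gradients.*

*Proof.* Request the average gradient at $w$ in each round. The reply has mean $\nabla\bar R(w)$ and takes each of its values with a probability in $\frac1K\mathbb Z$.

Order $\mathbb R^d$ lexicographically, and round the empirical distribution function to the nearest multiple of $1/K$, with ties rounded down. The result is the distribution function of a law supported on the observed replies. Output its mean. By the Dvoretzky–Kiefer–Wolfowitz inequality with $\lambda=1/(2K)$, this law is the true one with the stated probability. ∎

*Proof of Theorem 2.* Apply Lemma 6 at $w=0$ to obtain $\hat g$, and output $\hat w=-\hat g/L$. On success the error is zero. On failure the squared error is at most $\max_m(x_m-\bar x)^2\le MH^2$. ∎

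## Appendix C: Proofs for Section 3

### C.1 Proof of Theorem 3

**Lower bound.** Let $1\le T\le T_0$. Take $\omega=1/8$ in Lemma 5, so that the error is at least $ca^2$, and multiply all values by $\sqrt{2L\Delta}/(2a)$. The initial gap $\bar x^2/(2L)$ is then at most $\Delta$, and the error is at least $cL\Delta/2$. This exceeds $\epsilon L\Delta$ if $\epsilon_0<c/2$. An algorithm with no rounds fails on one of the two instances with all $x_m=\sqrt{2L\Delta}$ or all $x_m=-\sqrt{2L\Delta}$.

**Upper bound.** Let $N=\lceil4/\epsilon\rceil$ and $w_0=0$. For $j<N$, estimate $\nabla\bar R(w_j)$ by Lemma 6 with $\lceil2K^2\ln(2N^4)\rceil$ rounds. Project the estimate onto the ball of radius $\sqrt{2L\Delta}$, call the result $\hat g_j$, and set $w_{j+1}=w_j-\hat g_j/L$. Output $w_j$ for a uniformly random $j<N$.

With probability at least $1-N^{-3}$, all estimates are exact. In that case, induction gives $\bar R(w_j)\le\bar R(0)$ and hence $\|\nabla\bar R(w_j)\|^2\le2L\Delta$. The projections are then inactive, and the descent lemma yields

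$$\frac1N\sum_{j<N}\|\nabla\bar R(w_j)\|^2\le\frac{2L\Delta}N.$$

In every case, smoothness gives $\|\nabla\bar R(w_j)\|\le N\sqrt{2L\Delta}$ for $j<N$. The expected error is thus at most

$$\frac{2L\Delta}N+N^{-3}\cdot2N^2L\Delta\le\epsilon L\Delta.$$

Finally, if $I=o(\sqrt{\log M})$, then $(I\log M)^{2/3}=o(\log M)$ and $\log K=(1-o(1))I\log M$. Both bounds are then $K^{2-o(1)}$. ∎

### C.2 Proof of Theorem 4

Let $N=\lfloor K^{1/3}\rfloor$, $U=(1+z+\dots+z^{N-1})/N$ and $\nu=U^2$. Draw $x_1,\dots,x_M$ independently from $\nu$. Write $x_S=\sum_{m\in S}x_m$, and let $P=K^{-1}\sum_{|S|=I}z^{x_S}$ be the law of the cohort sum.

Consider cohorts $S,S'$ with $|S\setminus S'|=j$. The $\ell_2$ inner product is translation invariant, so their common members cancel. The remaining two sums are independent, each with law $\nu^j$. Hence

$$\mathbb E\big\langle(z-1)z^{x_S},(z-1)z^{x_{S'}}\big\rangle=\|(z-1)\nu^j\|_2^2.$$

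This equals $2$ for $j=0$. For $j\ge1$ it is at most

$$\|(z-1)\nu\|_2^2=\|(z^N-1)U/N\|_2^2=2/N^3.$$

Averaging over $S$ and $S'$ shows that some population satisfies

$$\|(z-1)P\|_2^2\le\frac2K+\frac2{N^3}\le\frac4{N^3}.$$

The support of $(z-1)P$ has at most $2IN$ points. By Cauchy–Schwarz, $\mathrm{TV}(P,zP)\le\sqrt{2I}/N$.

The law $zP$ is the law of the cohort sum for the population $(x_m+1/I)_m$. If $T\le K^{1/3}/(6\sqrt I)$, then $N\ge K^{1/3}/2$ implies that $T$ rounds on the two populations have total variation distance at most $1/2$.

Apply a common affine map so that the two means become $\pm\sqrt{2L\Delta}$. Both instances then have initial gap $\Delta$. On one of them, $\hat w\,\bar x\le0$ with probability at least $1/4$. On that instance,

$$\mathbb E|\nabla\bar R(\hat w)|^2\ge L\Delta/2>\epsilon L\Delta.\qquad∎$$
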